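# On the Stackelberg Subset Sum Game beyond a Greedy Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg Subset Sum game of Pferschy, Nicosia and Pacifici, a leader revises the weights of its own items, either in the objective function or in the constraint. A follower then packs a knapsack of capacity $c$, choosing among $n$ items. If the follower runs GREEDY, both variants can be solved in pseudopolynomial time.

We show that this fails for the classical refinement of GREEDY, Sahni's partial enumeration with $k$ guessed items. For every fixed $k\ge1$ and in both variants, it is strongly NP-hard to decide whether the leader can gain anything. For fixed $k\ge2$, the Exponential Time Hypothesis (ETH) excludes time $2^{o(c/\log^2c)}n^{O(1)}$. For the objective variant we give a nearly matching $2^{O(c\log^2c)}n^{O(1)}$ algorithm.

Against an optimal follower who breaks ties in the leader's favour, both variants can be solved in time $2^{O(\sqrt c)}n^{O(1)}$, and ETH excludes time $2^{o(\sqrt c/\log^{3/2}c)}n^{O(1)}$. Thus, in terms of the capacity and under ETH, it is much harder to play against a follower who guesses two items than against an optimal one.

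## 1. Introduction

In a Stackelberg pricing game a *leader* fixes some parameters of an optimization problem, a *follower* solves it, and the leader is paid according to the solution. When the follower's problem is NP-hard, it is reasonable to assume that the follower uses a publicly known heuristic. Briest et al. [2] studied this assumption for, among other problems, Min-Knapsack with a greedy follower. There pricing is strongly NP-hard but has a $(2+\varepsilon)$-approximation.

Pferschy, Nicosia and Pacifici [11] considered the Subset Sum Problem, in which the profit of an item equals its weight. Against GREEDY they solve the leader's problem in time $O(nc^2)$ when the leader controls the objective, and in time $O(n^{3/2}c)$ when it controls the constraint. They also exclude constant approximation ratios, by reductions from PARTITION that need large numbers. They close by asking about a follower who optimizes exactly.

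Later work treats items with arbitrary profits. Weight control is studied in [12], and profit control against optimal and greedy-type followers in [13]. Grüne et al. [6] proved that knapsack pricing against an optimal follower is $\Sigma_2^p$-complete. As far as we know, these works neither treat partial enumeration nor determine the dependence on $c$ against an optimal follower.

In this paper we ask how much the follower can be improved before the algorithms of [11] break down, and what running time is needed afterwards. The standard improvement of GREEDY is Sahni's scheme [16], here called GREEDY$_k$. It tries every set of at most $k$ items and completes it greedily. For fixed $k$ it runs in polynomial time and obtains at least a fraction $k/(k+1)$ of the optimal profit. The table shows our results, with factors $n^{O(1)}$ omitted from the exponential bounds.

| Follower | Algorithm | Excluded under ETH, in both models |
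|---|---|---|
| GREEDY | pseudopolynomial [11] | |
| GREEDY$_1$ | $2^{O(c\log^2c)}$, Objective-control | $2^{o(\sqrt c)}$ |
| GREEDY$_k$, fixed $k\ge2$ | $2^{O(c\log^2c)}$, Objective-control | $2^{o(c/\log^2c)}$ |
| Optimal | $2^{O(\sqrt c)}$, both models | $2^{o(\sqrt c/\log^{3/2}c)}$ |

The lower bounds for GREEDY$_k$ already hold for deciding whether a positive gain is possible. They therefore apply to approximation within any ratio.

The difficulty first rises and then falls as the follower improves, for the following reason. Against an optimal follower, unsold items may as well be withdrawn, and the sold items have only $O(\sqrt c)$ different weights. Against GREEDY$_k$, unsold items serve as decoys, and $\Theta(c)$ different decoys may be needed at once.

The paper is organized as follows. Section 1.1 defines the game, and Section 2 describes how decoys work. Section 3 treats one guessed item, Section 4 two or more, and Section 5 the optimal follower. Section 6 lists the remaining gaps.

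### 1.1. Problem Definition

The $n$ items are partitioned into the leader's set $L$ and the follower's set $F$. The weights $w_j$ and the capacity $c$ are positive integers. After the leader's move, every item has a *profit* $p_j$ and a *size* $s_j$. For $j\in F$ we have $p_j=s_j=w_j$. For each $j\in L$ the leader chooses a real $\tilde w_j\ge0$, according to one of the two models of [11].

1. *Objective-control:* $p_j=\tilde w_j$ and $s_j=w_j$.
2. *Constraint-control:* $p_j=w_j$ and $s_j=\tilde w_j$.

We write $w(A)=\sum_{j\in A}w_j$, and similarly for other quantities. The follower packs a set $A$ with $s(A)\le c$. In both models the leader's *gain* is $s(A)-p(A)$. The *value* of an instance is the supremum of the gain, and the leader's problem is to compute it. Leaving all weights unchanged gives gain $0$. To *withdraw* an item means to set $p_j=0$ in the first model and $s_j=c+1$ in the second.

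The *greedy order* sorts the items by non-increasing efficiency $p_j/s_j$, which is infinite if $s_j=0$. Ties are broken by non-increasing weight and then by index. A *guess* is a set $G$ with $|G|\le k$ and $s(G)\le c$. For every guess, GREEDY$_k$ packs $G$ and then *scans* the other items in the greedy order, packing each one that fits. The resulting sets are its *candidates*, and it returns one of maximum profit. Thus GREEDY$_0$ is GREEDY.

The *optimal* follower returns a feasible set of maximum profit. As in the bilevel programs of [11], ties between solutions of equal profit are resolved in the leader's favour.

We use three known consequences of ETH. None of the following can be solved in time $2^{o(\nu)}$:

- 3-SAT, where $\nu$ counts variables and clauses together [9];
- 3-COLOURING on graphs with $\nu$ vertices and maximum degree at most 4 [3], which is also NP-complete [5];
- INDEPENDENT SET on graphs with $\nu$ vertices and maximum degree at most 3 [9, 10].

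## 2. Structure of the solutions

As in the Objective-control reduction of [11], our leader earns by selling one large item, which requires blocking the follower's own items. Now, however, a single order must block all guesses.

Fix $k\ge1$. A *core* consists of item sets $L_0$ and $F$ with integer weights, a capacity $c$, and a positive integer $R<c$. Its *completion* is the instance with $L=L_0\cup\{\sigma,z\}$, where
$$w_\sigma=R+\tfrac12,\qquad w_z=c-\tfrac16 .$$
Multiplying all numbers by 6 gives an equivalent integer instance, so we keep the fractions for convenience.

Call an item of $L$ *early* if $p_j\ge s_j$. In both models, early items and items of $F$ satisfy
$$s_j\le w_j\le p_j. \tag{1}$$
All other items come after them in the greedy order. The *head* of a guess is the set of early items that its scan packs before packing any item of $F$. If the head is nonempty, its first item is the first item packed by the scan.

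**Lemma 1.** *Suppose the leader has positive gain against GREEDY$_k$ in the completion of a core. Then every candidate has profit less than $c$. Moreover, let $G\subseteq F$ be a guess with $x=c-w(G)\le R$, and let $K$ be its head. Then $K\subseteq L_0$, and $x-w(K)$ is a positive integer that is not the weight of any item of $F\setminus G$.*

*Proof.* The returned set $A$ has $p(A)<s(A)\le c$, and no candidate has larger profit. By (1), $w(G)+w(K)<c$, so $r=x-w(K)>0$. In particular $K$ contains neither $\sigma$ nor $z$.

Suppose $f\in F\setminus G$ has weight $r$. Since $s(K)\le w(K)$, the item $f$ fits as long as only items of $K$ have been added to $G$. So the scan packs an item of $F$ that comes no later than $f$, and hence weighs at least $r$. The candidate has profit at least $w(G)+w(K)+r=c$, a contradiction. ∎

For the converse, let $\pi$ be a list of distinct items of $L_0$. Call $G\subseteq\pi\cup F$ *deep* if $|G|\le k$ and $c-R\le w(G)\le c$. Consider packing $G$, then scanning $\pi$, and then scanning $F$ by non-increasing weight, all with the original weights. The list $\pi$ is *blocking* if for no deep $G$ this gives total weight exactly $c$.

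**Lemma 2.** *If a core has a blocking list, then in both models its completion has value at least $1/6$ against GREEDY$_k$.*

*Proof.* Withdraw the items of $L_0$ outside $\pi$. Raise the profits, or lower the sizes, of $\sigma$ and the items of $\pi$ by less than $1/6$ in total. Do this so that their efficiencies exceed 1 and decrease strictly along the list $\sigma,\pi$. Set $p_z=c-\frac13$ in the first model and $s_z=c$ in the second.

The item $z$ fits only alone. The candidate $\{z\}$ has profit at least $c-\frac13$ and gain $\frac16$.

Let $A$ be any other candidate and put $A'=A\cap(\{\sigma\}\cup\pi\cup F)$. The weights of these items are multiples of $\frac12$, so the perturbation does not change which sets of them fit. We claim that $w(A')\ne c$.

- If the guess contains a withdrawn item, that item occupies capacity, so $w(A')<c$.
- If $\sigma\in A'$, then $w(A')$ is not an integer.
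- Otherwise the guess lies in $\pi\cup F$, and $\sigma$ did not fit although it was scanned first. So the guess is deep, and the claim holds because $\pi$ is blocking.

Hence $w(A')\le c-\frac12$ and $p(A)<c-\frac13$. The follower returns $\{z\}$. ∎

**Example 3.** Let $k=1$, $c=36$ and $R=12$. Let $L_0$ have weights $10,11$, and let $F$ have weights $2,3,\dots,12,24,25$.

Suppose the gain is positive. By Lemma 1, the guess $\{25\}$ has head $\{10\}$ and the guess $\{24\}$ has head $\{11\}$. Both early items fit after either guess, so each would have to precede the other. Therefore the value is 0. If 24 or 25 is deleted from $F$, then $(10)$ or $(11)$, respectively, is a blocking list, and the value is positive.

## 3. One guessed item

Example 3 shows that the order of two decoys can represent a Boolean variable.

**Theorem 4.** *In both models, it is strongly NP-hard to decide whether the value against GREEDY$_1$ is positive. Under ETH this cannot be decided in time $2^{o(\sqrt c)}n^{O(1)}$.*

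*Proof.* Take a 3-SAT formula with $\nu$ variables and $m$ clauses. Put $U=3\nu+2$ and
$$q_j=18U+17Uj\quad(0\le j\le m),\qquad x_j=q_{j-1}+13U\quad(1\le j\le m).$$
The set $L_0$ contains the following items.

- For variable $i$ there are two *literals*, of weights $10U+3i$ and $10U+3i+1$. All literal weights lie in $[10U,11U)$.
- For $0\le j\le m$ there is *guard* $j$, of weight $q_j$.
- For each literal $\lambda$ of clause $j$ there is a *selector* of weight $x_j-w_\lambda$. This weight lies in $(q_{j-1}+2U,\ q_{j-1}+3U]$.

Let $R=q_m+1$ and $c=3R$. The set $F$ contains *fillers* of weights $2,\dots,R$. For each *target* $y\in\{q_0,\dots,q_m,x_1,\dots,x_m\}$ it also contains an item $f_y$ of weight $c-y-1$. Both $n$ and $c$ are $O(\nu m)$. It therefore suffices to show that the completion has positive value if and only if the formula is satisfiable.

*Suppose the formula is satisfiable.* Let $\pi$ contain all guards, all true literals, and for each clause one selector belonging to a true literal. Sort it by decreasing weight. The deep sets are exactly the sets $\{f_y\}$.

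For $y=q_j$, the scan packs guard $j$. For $y=x_j$, it packs the chosen selector of clause $j$, leaving capacity $w_\lambda+1$. It then packs $\lambda$, because any heavier true literal weighs at least $w_\lambda+2$. In both cases capacity 1 remains and nothing else fits. So $\pi$ is blocking, and Lemma 2 applies.

*Suppose the leader has positive gain.* By Lemma 1, the head of $\{f_y\}$ is a subset of $L_0$ of weight exactly $y$. Note that
$$\text{a nonempty subset of $L_0$ of weight below $18U$ is a single literal.}\tag{2}$$

We show by induction that the head for $y=q_j$ consists of guard $j$. This implies that guard $j$ is early. It also implies that guard $j$ precedes all lighter early items, since by (1) they all fit at the start of that scan.

For $j=0$, guard 0 is the only subset of $L_0$ of weight $18U$. For $j\ge1$, let $b$ be the first item of the head. Guard $j-1$ fits at the start, so $b$ comes no later than it. By induction $w_b\ge q_{j-1}$. Thus $b$ is guard $j-1$, a selector of clause $j$, or guard $j$. In the first two cases the rest of the head has weight $17U$ or a weight in $[14U,15U)$, contrary to (2). This completes the induction.

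Now take $y=x_j$. Again the first item $b$ of the head has $w_b\ge q_{j-1}$. It is not guard $j-1$, because the rest of the head would weigh $13U$. So it is the selector of a literal $\lambda$ of clause $j$, and by (2) the head is $\{b,\lambda\}$.

The opposite literal $\bar\lambda$ weighs at most $w_\lambda+1$. If it preceded $\lambda$, it would be early and would fit when scanned, so it would belong to the head. Hence $\lambda$ precedes $\bar\lambda$.

For every variable, declare true the literal that comes first in the greedy order. This assignment satisfies every clause. ∎

## 4. Two or more guessed items

We first give an algorithm, and then show that its exponent is optimal up to logarithmic factors when $k\ge2$.

**Theorem 5.** *For fixed $k$, the value of the Objective-control problem against GREEDY$_k$ can be computed in time $2^{O(c\log^2c)}n^{O(1)}$.*

*Proof.* Delete the items heavier than $c$. Fix the leader's profits, and rank the items of $L$ of one weight $w$ in the greedy order. Put $m=\lfloor c/w\rfloor$. A scan never packs a copy of rank greater than $m$, since all earlier copies would then be in the knapsack as well.

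If a guess contains a copy of rank greater than $m+k$, exchange it for an unguessed copy of rank in $\{m+1,\dots,m+k\}$. The scan packs the same items, the size is unchanged, and the profit does not decrease. So the copies of rank greater than $m+k$ do not affect the gain. Conversely, additional copies can be given profit 0 and ranked last. We may therefore keep only $m+k$ copies of each weight, which leaves $|L|=O(c\log c)$.

Enumerate the $2^{O(c\log^2c)}$ weak orders of the efficiencies $p_j/w_j$, $j\in L$, together with the number 1. Each weak order is described by linear equations and strict inequalities in $p$. Since the sizes are fixed, it determines all $O(n^k)$ candidates.

For each candidate $A$, compute the supremum of $w(A)-p(A)$ subject to these conditions, to $p\ge0$, and to $p(A)\ge p(A')$ for all candidates $A'$. This takes two linear programs. The first tests whether the strict inequalities can be satisfied, and the second optimizes over the closure. The largest supremum found is the value. ∎

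### 4.1. Encoding a graph by small numbers

For the lower bound we need to read adjacency from the sum of two labels of almost linear size. Labellings that encode adjacency in this way are known as exclusive sum labellings; see [8]. We obtain small labels by subdividing the graph along a routing network, a device familiar from short probabilistically checkable proofs [14]. Two classical facts are used.

- **Routing** [1, 17]. Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, each of which can change only one prescribed coordinate. These coordinates are $1,\dots,d,\dots,1$. The factors can be computed in time polynomial in $2^d$.
- **Sidon sets** [4]. For every $T$ one can compute, in time polynomial in $T$, a set of $T$ nonnegative integers of size $O(T^2)$ in which a sum of two members, possibly equal, determines the unordered pair.

**Lemma 6.** *Let $H$ be a graph with $\nu\ge2$ vertices and maximum degree at most 4, and let $d=\lceil\log_2\nu\rceil$. Orient its edges arbitrarily, and obtain $H'$ by replacing each edge with a path of $2d+1$ edges. In polynomial time one can compute $M=O(\nu\log^2\nu)$ and an injection $\ell:V(H')\to\{0,\dots,M-1\}$ with the following property.*

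*If $u'v'$ is an edge and $\ell(u)+\ell(v)=\ell(u')+\ell(v')$, where $u=v$ is allowed, then $uv$ is an edge. Moreover, $uv$ is the first edge of its path if and only if $u'v'$ is.*

*Proof.* Let $B=2^d$. Regard the vertices of $H$ as distinct $d$-bit integers, and write $\bar y=B-1-y$. Partition the edges of $H$ greedily into at most seven matchings.

For a matching $\mu$, map the tail of each edge to the complement of its head. Extend this map to a permutation and route it. For each edge of $\mu$ this gives a sequence
$$\text{tail}=y_0=y_1,\quad y_2,\ \dots,\ y_{2d-1},\quad y_{2d}=y_{2d+1}=\overline{\text{head}},$$
in which $y_i$ and $y_{i+1}$ differ at most in one bit that depends only on $i$. For fixed $i$, different edges of $\mu$ have different $y_i$.

Give the $i$-th vertex of the path the *position* $P=y_i$ if $i$ is even, and $P=\bar y_i$ if $i$ is odd. The original vertices thereby receive their own numbers.

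The $i$-th vertices of the paths of $\mu$ form the *layer* $(\mu,i)$, for $1\le i\le2d$. The original vertices form one further layer. Positions within a layer are distinct.

For an inner vertex $v$ with successor $v^+$, the sum $P(v)+P(v^+)$ equals $B-1\pm(y_i-y_{i+1})$. It therefore takes at most three values on each layer. The *type* of $v$ consists of its layer and this sum. All original vertices have one common type. There are $O(d)$ types. Assign to them distinct members $\tau$ of a Sidon set, and put
$$\ell(v)=2B\,\tau(v)+P(v).$$
This map is injective, and its values are $O(Bd^2)$.

Suppose $\ell(u)+\ell(v)=\ell(u')+\ell(v')$, where $v'$ follows $u'$ on a path. A sum of two positions is less than $2B$. So, after possibly exchanging $u$ and $v$, the vertices $u$ and $u'$ have the same type, $v$ and $v'$ have the same type, and
$$P(u)+P(v)=P(u')+P(v').$$

If $u'$ is an inner vertex, then $u^+$ lies in the layer of $v$, and $P(u)+P(u^+)=P(u')+P(v')$. Hence $u^+=v$.

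If $u'$ is original, then $v$ lies in a layer $(\mu,1)$ and $P(u)+P(v)=B-1$. The predecessor of $v$ is the original vertex at position $B-1-P(v)$, which is $u$.

In both cases $uv$ is an edge, and it is a first edge exactly in the second case. ∎

### 4.2. The lower bound

**Theorem 7.** *Fix $k\ge2$. In both models, it is strongly NP-hard to decide whether the value against GREEDY$_k$ is positive. Under ETH this cannot be decided in time $2^{o(c/\log^2c)}n^{O(1)}$.*

*Proof.* Let $H$ be an instance of 3-COLOURING with $\nu$ vertices and maximum degree at most 4, and apply Lemma 6. We use the colours $0,1,3$. Two equal colours have their sum in $\{0,2,6\}$, and two different colours have it in $\{1,3,4\}$.

Call the sums $0,2,6$ *bad* for the first edge of a path, and the sums $1,3,4$ *bad* for every other edge. Then $H$ is 3-colourable if and only if $H'$ has a colouring in which no edge has a bad sum. Let
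$$Y=\{\,16(10M+\ell(u)+\ell(v))+\theta:\ uv\in E(H'),\ \theta\text{ is bad for }uv\,\}.$$
Note that $Y\subseteq[160M,192M)$.

*The core.* There is a *slot* for each integer $i\in[3M,6M)$. The slot $i=5M+\ell(v)$ belongs to the vertex $v$ and has the weights $16i$, $16i+1$ and $16i+3$, one for each colour. Every other slot is a *dummy* and has the single weight $16i+7$. The set $L_0$ contains two items of each of these weights.

Put $R=96M$, $t_i=16i+15$ and $c=10R+30R(k-2)$. The set $F$ contains:

- *fillers* of weights $24,25,\dots,t_{3M}$;
- an item $e$ of weight $3R$, and for each slot $i$ an item $f_i$ of weight $7R-t_i$;
- for each $y\in Y$, an item $h_y$ of weight $10R-y$;
- a set $\Pi$ of $k-2$ items of weight $30R$ each.

The guess $G_i=\Pi\cup\{e,f_i\}$ leaves capacity $t_i<R$. Both $n$ and $c$ are $O(\nu\log^2\nu)$, so $c/\log^2c=O(\nu)$. It remains to show that the completion has positive value if and only if $H$ is 3-colourable.

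*Suppose $H'$ has a colouring without bad sums.* Let $\pi$ contain both items of every dummy slot, and both items of the chosen colour in every other slot. Sort it by non-increasing weight.

We first determine the deep sets. Every item of $\pi\cup F$ outside $\Pi$ weighs less than $10R$. So a set of at most $k$ items that omits $m\ge1$ items of $\Pi$ leaves capacity at least
$$10R+30Rm-10R(m+2)>R.$$
Hence a deep set consists of $\Pi$ and at most two further items, of total weight in $[9R,10R]$.

Fillers and items of $\pi$ weigh less than $R$. Each $f_i$ weighs between $6R$ and $7R$, and each $h_y$ between $8R$ and $9R$. The set $\Pi\cup\{h_y\}$ with a filler added leaves capacity at least $160M-(48M+15)>R$. So only two kinds of deep sets remain.

1. *The set is $G_i$.* The scan packs an item of slot $i$. The remaining capacity lies between 8 and 15, and nothing else fits.

2. *The set is $\Pi\cup\{h_y,a\}$ with $a\in\pi$.* The remaining capacity $y-w_a$ lies in $(64M,96M]$. Every weight of $\pi$ is still available, because each occurs twice. Consecutive weights differ by at most 23, the smallest is below $64M$, and the largest is at least $96M-16$. So the scan packs an item $b\in\pi$ that leaves capacity at most 22, and nothing else fits.

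In the second case the total weight is $c$ only if $w_a+w_b=y$. If one of $a,b$ is a dummy, then $w_a+w_b$ is congruent to $7$, $8$, $10$ or $14$ modulo 16, so it is not in $Y$. Otherwise, by Lemma 6, the equation says that the vertices of $a$ and $b$ form an edge with a bad sum. There is no such edge. Thus $\pi$ is blocking, and Lemma 2 applies.

*Suppose the leader has positive gain.* Apply Lemma 1 to the guesses $G_i$.

The head of $G_{3M}$ is nonempty, because $t_{3M}$ is the weight of a filler. This heaviest filler fits at the start of the scan, so the first item of the head precedes all fillers. That item also fits at the start of the scan of every $G_i$, whereas the items of $F$ other than fillers are too large. Hence every $G_i$ has a nonempty head.

Two items of $L_0$ together weigh at least $96M>t_i$, so the head of $G_i$ is a single item $a_i$. The number $t_i-w_{a_i}$ is positive, is less than $48M$, and is not the weight of a filler. So it is at most 23. An item of a lower slot would leave at least 24, and therefore $a_i$ lies in slot $i$. Colour each vertex of $H'$ with the colour of the item $a_i$ in its slot.

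Suppose an edge has a bad sum. Let $i$ and $j$ be the slots of its ends, so that $y=w_{a_i}+w_{a_j}\in Y$. By (1), the guess $\Pi\cup\{h_y,a_i\}$ has profit at least $c-w_{a_j}$ and leaves capacity at least $s_{a_j}$. Its scan therefore packs an item $b$ that comes no later than $a_j$.

If $b=a_j$, then $p_b\ge w_{a_j}$. If $b$ precedes $a_j$, then $s_b>t_j$: either $b\in G_j$, or $b$ was rejected at the start of the scan of $G_j$. Its efficiency is at least 1, so $p_b\ge s_b>t_j>w_{a_j}$. In both cases the candidate has profit at least $c$, contrary to Lemma 1. So no edge has a bad sum. ∎

## 5. The optimal follower

We now turn to the follower proposed at the end of [11]. Here the leader has no use for decoys, and this leads to a much faster algorithm.

**Theorem 8.** *In both models, the value against the optimal follower can be computed in time $2^{O(\sqrt c)}n^{O(1)}$.*

*Proof.* Suppose the follower returns $A$ and the gain is positive. Put $S=A\cap L$ and $b=w(A\cap F)$. In both models $w(S)+b\le c$. If the items of $L\setminus S$ are withdrawn, $A$ remains optimal.

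There are $2^{O(\sqrt c)}$ multisets of positive integers with sum at most $c$ [7]. Enumerate those that occur as the weights of a set $S\subseteq L$. Compute the set $\Sigma$ of subset sums of $F$ in $[0,c]$, and enumerate the values $b\in\Sigma$ with $w(S)+b\le c$.

With $L\setminus S$ withdrawn, the solution described by $(S,b)$ is feasible and optimal exactly under the following conditions, where $K$ ranges over the subsets of $S$ and $b'$ over $\Sigma$.

- *Objective-control:* $p(K)+b'\le p(S)+b$ whenever $w(K)+b'\le c$.
- *Constraint-control:* $s(S)+b\le c$, and $s(K)+b'>c$ whenever $w(K)+b'>w(S)+b$.

These conditions and the gain are linear in $\tilde w\ge0$. They are invariant under permutations of items of equal weight. By averaging, we may give such items equal revised weights.

One inequality then suffices for each submultiset of $S$ and each $b'$, so the system has size $2^{O(\sqrt c)}$. Compute the supremum of the gain by linear programming, handling strict inequalities as in Theorem 5. The value is the largest of these suprema and 0. ∎

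The square root cannot be improved by more than logarithmic factors.

**Theorem 9.** *Under ETH, in neither model can the value against the optimal follower be computed in time $2^{o(\sqrt c/\log^{3/2}c)}n^{O(1)}$.*

*Proof.* Let $H$ have $\nu$ vertices and maximum degree at most 3, and apply Lemma 6. Subdividing an edge twice raises the independence number $\alpha$ by exactly one [15]. Hence $\alpha(H')=\alpha(H)+d|E(H)|$.

Put $\nu'=|V(H')|$, so that $\nu'=O(\nu\log\nu)$ and $\nu'\le M$. It suffices to decide whether $\alpha(H')\ge\kappa$ for a given $\kappa$ with $4\le\kappa\le\nu'$.

*The instances.* Put $\rho=2\kappa-1$ and $a_v=2M+\ell(v)$. Let $Y$ consist of $0$, the numbers $a_v$, and the sums $a_u+a_v$ over the edges of $H'$. These three parts lie in $\{0\}$, $[2M,3M)$ and $[4M,6M)$. Define $\delta(y)$ to be $0$, $2$ and $1$ on them, respectively. By Lemma 6, a vertex set $T$ has $a(T)\in Y$ exactly when it is empty, a single vertex, or an edge.

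We build one instance for each integer $t\in[2M\kappa,3M\kappa)$. Its capacity is $c=64M\nu'$. The set $L$ has an item of weight $8a_v$ for each vertex $v$. An item of $F$ of weight $c-\gamma$ is said to have *gap* $\gamma$. There is one item of gap $\rho$, and for each $y\in Y$ one item of gap
$$\gamma_y=\begin{cases}8(t-y)+\delta(y)&\text{in Objective-control,}\\ 8(t-y)+\rho-\delta(y)&\text{in Constraint-control.}\end{cases}$$

All gaps lie in $(0,c/2)$, so at most one item of $F$ can be packed. The follower can always obtain profit $c-\rho$, and $w(L)<c-\rho$.

Write $g_v=s_v-p_v$. Denote by $(K,\gamma)$ the solution consisting of $K\subseteq L$ and the item of gap $\gamma$, and put $D=\gamma-w(K)$. Its gain is $g(K)$, and the rest is given by this table.

| Model | Feasible if and only if | Profit |
|---|---|---|
| Objective-control | $D\ge0$ | $c-D-g(K)$ |
| Constraint-control | $D\ge g(K)$ | $c-D$ |

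We claim that $\alpha(H')\ge\kappa$ if and only if one of the instances has value greater than $\rho-1$. There are polynomially many instances, and $c=O(\nu^2\log^3\nu)$, so the claim proves the theorem.

*Suppose $I$ is an independent set of size $\kappa$.* Take $t=a(I)$. Set $g_v=\rho/\kappa<2$ on $I$, and withdraw the other items. The solution $(I,\gamma_0)$ is feasible, with profit $c-\rho$ and gain $\rho$. We show that it is optimal.

A better solution must contain an item of $F$. We may assume that it contains no withdrawn item. No item of $I$ fits into the gap $\rho$, so the solution has the form $(I\setminus T,\gamma_y)$ with $T\subseteq I$. Put $\Delta=a(T)-y$. By the table, it is feasible and better only if
$$\begin{aligned}&\Delta\ge0\quad\text{and}\quad g(T)>8\Delta+\delta(y)&&\text{in Objective-control,}\\ &8\Delta<\delta(y)\quad\text{and}\quad g(T)\ge\delta(y)-8\Delta&&\text{in Constraint-control.}\end{aligned}$$

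- If $\Delta=0$, then $T$ is empty or a single vertex, since $I$ is independent. Either $g(T)=\delta(y)=0$ or $g(T)<2=\delta(y)$, and both sets of conditions fail.
- If $\Delta>0$, only the first model is possible. But $g(T)\le2|T|\le8\Delta$. This is clear for $|T|\le4$, and otherwise follows from $\Delta>2M(|T|-3)$.
- If $\Delta<0$, only the second model is possible. But then $a(T)<6M$, so $|T|\le2$ and $g(T)<4<-8\Delta$.

Hence the value is at least $\rho$.

*Suppose an optimal solution has gain greater than $\rho-1$.* It contains an item of $F$, since otherwise its profit would be at most $w(L)$. Write it as $(S,\gamma)$, where $S\ne\emptyset$.

Its profit is at least $c-\rho$, and $D$ is an integer. By the table, $D=0$ in the first model and $D=\rho$ in the second. Since $w(S)$ is a positive multiple of 8 and $\rho$ is odd, reduction modulo 8 gives $\gamma=\gamma_0$. Consequently $a(S)=t$.

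Let $T\subseteq S$ be a single vertex or an edge, put $y=a(T)$, and consider $(S\setminus T,\gamma_y)$. In the first model this solution is feasible and cannot be better, so $g(T)\le\delta(y)$. In the second model it has larger profit and must be infeasible. This gives $g(S)-g(T)>\rho-\delta(y)$, and $g(S)\le\rho$ again yields $g(T)\le\delta(y)$. Thus, within $S$,
$$g_v\le2\ \text{ for every vertex},\qquad g_u+g_v\le1\ \text{ for every edge}.$$

Choose $v\in S$ with the largest $g_v$, and remove it together with its at most three neighbours in $S$. The removed vertices have total $g$-value at most 2:

- if $g_v\le\frac12$, each of them contributes at most $\frac12$;
- if $\frac12<g_v<1$, their total is at most $g_v+3(1-g_v)<2$;
- if $g_v\ge1$, the neighbours contribute at most 0.

Repeat until $S$ is exhausted. The chosen vertices are independent, so $2\alpha(H')\ge g(S)>2\kappa-2$. Hence $\alpha(H')\ge\kappa$. ∎

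## 6. Conclusions

Unless P = NP, the pseudopolynomial algorithms of [11] do not extend to a follower who guesses even one item before running GREEDY. No pseudopolynomial approximation with any ratio exists either. Under ETH, the best exponent in the running time is $c$ for Objective-control against GREEDY$_k$ with fixed $k\ge2$, and $\sqrt c$ for both models against the optimal follower, in each case up to logarithmic factors. By Theorems 7 and 8, in both models it then takes longer to decide whether any gain is possible against GREEDY$_2$ than to compute the exact value against an optimal follower.

Apart from the logarithmic factors, two gaps remain. For Objective-control against GREEDY$_1$, we have only placed the exponent between $\sqrt c$ and $c\log^2c$. For Constraint-control against GREEDY$_k$, we have proved lower bounds but no matching algorithm, because real sizes prevent the greedy order alone from determining the candidates.
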